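\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\def\K{\mathcal K}
\def\D{\mathcal D}
\def\E{{\rm E}}

\title{Forensic identification: the Island Problem on an arbitrary pedigree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weight of a DNA match is usually computed with the $\theta$-correction of Balding and Nichols, which rests on a particular model of population history. We ask what can be guaranteed without such a model. We allow any finite pedigree, with Mendelian inheritance, no mutation, and independent founder alleles of known frequencies. We bound the match probability in terms of the six pairwise probabilities of identity by descent among the genes of the suspect and of an alternative culprit. If these are at most $1/9$, our bound for a heterozygote is the best possible. If they have a common value $\theta\le 1/9$, our bound for a homozygote is the best possible up to a relative error $1/70+\theta/2$. In that case the $\theta$-correction is safe for heterozygotes up to a factor $1+O(\theta)$, but it has the wrong order of magnitude for rare homozygotes: as the allele frequency tends to zero, the worst case tends to $3\theta/\sqrt8$, whereas the correction gives less than $6\theta^2$. For a fixed number of unlinked loci we determine the worst case of the whole profile asymptotically as $\theta\to0$, uniformly in the allele frequencies. We also give a bound, not claimed to be sharp, for linked loci without interference. These results yield lower bounds on the likelihood ratio that do not involve the priors of the court.
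\end{abstract}

\section{Introduction}

In 1992, in the case ``People vs.\ Barney'', a Californian court of appeal held that the statistics accompanying a DNA match should not have been admitted. A few months earlier, Lewontin and Hartl \cite{LH} had argued that unknown population structure could make a profile much more common than the laboratories claimed, and Chakraborty and Kidd \cite{CK} had disputed this. The court saw no scientific consensus.

Practice has since settled on the $\theta$-correction of Balding and Nichols \cite{BN}, see also \cite{NRC}. Here $\theta$ is the probability that two genes are identical by descent. Let the alleles $A$ and $B$ have frequencies $p$ and $r$. If the suspect has genotype $AB$, respectively $AA$, then another person is taken to match with probability
\begin{equation}\label{BN}
\begin{split}
B_{AB}&=\frac{2(\theta+(1-\theta)p)(\theta+(1-\theta)r)}{(1+\theta)(1+2\theta)},\\
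B_{AA}&=\frac{(2\theta+(1-\theta)p)(3\theta+(1-\theta)p)}{(1+\theta)(1+2\theta)}.
\end{split}
\end{equation}

The passage from match probabilities to a probability of guilt is the island problem, studied by Balding and Donnelly \cite{BD} and by Slooten and Meester \cite{SM}. The latter authors express the posterior odds through the correlations between the bearers of a characteristic. They stress that an expert needs a likelihood ratio which is free of the priors of the court, if necessary in the form of a conservative bound. They also show that an uncertain frequency of the characteristic enters only through its mean and variance. For DNA this leaves a gap. The parameter $\theta$ gives the variance of an \emph{allele} frequency, but the variance of a \emph{genotype} frequency involves four genes. Formula \eqref{BN} fills the gap by assuming a Dirichlet distribution. The question raised in 1992 therefore remains: given the pairwise relatedness, how large can a match probability be if nothing else is known about the history of the population?

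Exact formulas in terms of three- and four-gene identity coefficients have long been available \cite{Cockerham,Weir}. The sensitivity of forensic computations has been examined for particular alternative models, for instance by Graham, Curran and Weir \cite{GCW} and by Green and Mortera \cite{GM}. Thompson \cite{Thompson} discovered that pedigrees impose a nonlinear restriction on the identity coefficients of non-inbred relatives. Recently Mostad, Egeland and Vigeland \cite{MEV} gave a general framework for such restrictions. The inequalities that we use belong to this line of work, and we claim no priority for the simpler ones among them. To our knowledge, however, the extremal problem for match probabilities has not been solved before.

We treat this problem for all finite pedigrees, assuming Mendelian inheritance without mutation and independent founder alleles of known frequencies. The upper bounds hold without further restriction on the pedigree. Their sharpness is proved for pairwise coefficients up to $1/9$, which covers the values commonly used in casework. For heterozygotes the solution is exact, and it is the formula that normally distributed allele frequencies would give. For homozygotes with a common coefficient $\theta$ a further term of order $\theta^{3/2}$ appears, as well as a four-gene term which is much larger than in \eqref{BN}. Here we do not find the exact supremum for every $p$, but for $\theta\le0.03$ we locate it within $3\%$.

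We proceed from genes to profiles. Section 2 describes the model. Section 3 contains the main tool, an inequality for four genes, together with the constructions that show its sharpness. Section 4 treats one locus and compares the outcome with \eqref{BN}. Section 5 deals with several loci, unlinked or linked. In Section 6 we return to the probability of guilt, also after a database search, and Section 7 gives numerical examples. Readers who are mainly interested in the practical consequences will find them in the bulleted lists at the ends of Sections 3 to 6.

\section{The island and its pedigree}

The island $X$ is a set of individuals in a fixed finite pedigree. The pedigree may contain any pattern of subpopulations, migration between them, inbreeding and family sizes. At an autosomal locus everybody has two genes. The genes of the founders receive independent alleles from a known distribution, independently for different loci. Every other gene is a copy of one of the two genes of the relevant parent, chosen by a fair coin. The coins of different genes are independent; in particular there are no identical twins.

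Let $\Gamma$ be a DNA profile, and let $\Gamma_y$ indicate whether $y$ has it. As in \cite{SM}, the criminal $C$ and the suspect $S$ are random members of $X$, and we take $(C,S)$ independent of the genes. We condition on $S=s$ and write $\pi_y$ for the resulting prior probability that $C=y$. The \emph{match probability} of $y$ is
\[ c_y=P(\Gamma_y=1\mid\Gamma_s=1). \]
By Bayes' rule (cf.\ \cite[(3.7)]{SM}), the posterior odds on guilt are
\begin{equation}\label{odds}
\frac{P(C=s\mid\Gamma_C=\Gamma_s=1)}{P(C\ne s\mid\Gamma_C=\Gamma_s=1)}=\frac{\pi_s}{\sum_{y\ne s}\pi_yc_y}.
\end{equation}
Our task is thus to bound $c_y$ from above.

\subsection{Identity coefficients}

It is convenient to allow biased coins. A \emph{network} is a finite set of nodes, totally ordered by age. Some nodes are founders. Each of the others independently chooses one older node, according to a distribution of its own. Following these choices from a node leads to a founder. Two nodes are \emph{identical by descent}, written $u\sim v$, if they lead to the same founder, and every node carries the allele of its founder. The genes of a pedigree at one locus form a network.

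Fix $y\neq s$, and call the genes of $s$ nodes $1,2$ and those of $y$ nodes $3,4$. Put
\[ \theta_{ij}=P(i\sim j),\qquad \gamma_{ijk}=P(i\sim j\sim k),\qquad \delta=P(1\sim2\sim3\sim4), \]
and let $\gamma$ be the sum of the four $\gamma_{ijk}$. We number the \emph{pairings} $12|34$, $13|24$, $14|23$ as $1,2,3$. Let $\Delta_i$ be the probability that the partition induced by $\sim$ is exactly pairing $i$, and set
\[ \Pi_1=\theta_{12}\theta_{34},\qquad \Pi_2=\theta_{13}\theta_{24},\qquad \Pi_3=\theta_{14}\theta_{23}, \]
\[ \Pi=\Pi_1+\Pi_2+\Pi_3,\qquad T=\Delta_1+\Delta_2+\Delta_3+\delta. \]
The inbreeding coefficients of $s$ and $y$ are $F=\theta_{12}$ and $F'=\theta_{34}$. Their kinship coefficient is $\varphi=(\theta_{13}+\theta_{14}+\theta_{23}+\theta_{24})/4$. We speak of a \emph{common coefficient} $\theta$ if all six $\theta_{ij}$ equal $\theta$, as they do in the model behind \eqref{BN}.

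\subsection{From networks to pedigrees}

Upper bounds for networks hold in particular for pedigrees. In the other direction, examples may be constructed as networks. The device is that of inbred lines; compare the use of inbred founders in \cite{Vigeland}.

\begin{lemma}\label{real}
For any four nodes of a network, the distribution of their identity partition is a limit of the distributions obtained from the genes of two individuals $s\ne y$ in finite two-sex pedigrees.
\end{lemma}

\begin{proof}
By continuity we may take all probabilities dyadic. After inserting binary trees of new nodes, every non-founder chooses between two older nodes, possibly equal, with a fair coin.

Represent each node by a \emph{line}: a brother and a sister obtained from an initial couple by $n$ generations of sib mating. For a founder node the initial couple consists of two new founders. For a node that chooses between $u$ and $v$, it consists of the brother of line $u$ and the sister of line $v$. With probability tending to one as $n\to\infty$, the four final genes of a line all descend from a single gene of its initial couple. By symmetry this gene is uniform among the four, and different lines use different coins. So in the limit the lines imitate the network. Let $s$ be a child of the brother of line 1 and the sister of line 2, and obtain $y$ in the same way from lines 3 and 4.
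\end{proof}

We say that a value is \emph{attained} if it is attained by a network with the prescribed $\theta_{ij}$. By the lemma it is then approached by true pedigrees whose coefficients approach the $\theta_{ij}$. All statements about sharpness and worst cases are meant in this sense.

\section{Dependencies between genes}

We trace lineages backwards, the youngest first, as in the recursions of Karigl \cite{Karigl}. Put a token on each node under consideration. At each step, reveal the choice of the youngest occupied non-founder and move its token accordingly. Stop at the first time $\tau$ at which two tokens share a node or all tokens are on founders. Write $\theta_{ij}(n)$, $\delta(n)$, and so on, for the coefficients of the nodes occupied after $n$ steps.

No token can reach a node whose choice has already been revealed. Hence $\theta_{ij}(n)$ is the conditional probability of $i\sim j$ given the first $n$ steps, and it is a martingale. The same holds for $\gamma_{ijk}(n)$, $\Delta_i(n)$ and $\delta(n)$. The time $\tau$ is bounded, and each step moves only one token.

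\subsection{Three genes}

The following inequality has the form of one that Gladkov \cite{Gladkov} proved for percolation, with an extra factor 8.

\begin{lemma}\label{three}
In every network, $\gamma_{123}^2\le\theta_{12}\theta_{13}\theta_{23}$.
\end{lemma}

\begin{proof}
Trace three tokens and let $Z(n)=(\theta_{12}(n)\theta_{13}(n)\theta_{23}(n))^{1/2}$. At each step one of the three factors stays fixed, so $Z$ is a supermartingale by the Cauchy--Schwarz inequality. If tokens 1 and 2 coincide at time $\tau$, then $Z(\tau)=\theta_{13}(\tau)=\gamma_{123}(\tau)$, and similarly for the other pairs. If the tokens end on distinct founders, then $Z(\tau)=0=\gamma_{123}(\tau)$. Thus $\gamma_{123}=\E Z(\tau)\le Z(0)$.
\end{proof}

\subsection{Four genes}

Let $\K=\K(\Pi_1,\Pi_2,\Pi_3)$ be the set of $(x,d)\in\mathbb R^3\times\mathbb R^3$ such that
\begin{equation}\label{K}
0\le d_i\le x_i,\qquad x_i+\frac{d_j^2}{x_j}+\frac{d_k^2}{x_k}\le\Pi_i\qquad\text{whenever }\{i,j,k\}=\{1,2,3\}.
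\end{equation}
Here and below $0/0=0$. This set is compact and convex.

\begin{thm}\label{four}
For any four nodes of a network there is a point $(x,d)\in\K$ such that $\Delta_i=x_i-d_i$ for $i=1,2,3$ and $\delta=d_1+d_2+d_3$.
\end{thm}

\begin{proof}
Trace four tokens. Each step changes at most one of the two factors of $\Pi_i(n)$, so $\Pi_i(n)$ is a martingale. If two tokens coincide at time $\tau$, select such a pair by a fixed rule, and let $H_i$ be the event that it belongs to pairing $i$. Outside $H_1\cup H_2\cup H_3$ the tokens end on distinct founders, and all coefficients vanish at time $\tau$.

Suppose that the selected pair is $\{1,2\}$. At time $\tau$ we then have
\[ \Pi_1=\theta_{34},\quad \Pi_2=\Pi_3=\theta_{13}\theta_{14},\quad \delta=\gamma_{134},\quad \Delta_1=\Pi_1-\delta,\quad\Delta_2=\Delta_3=0, \]
and Lemma \ref{three} gives $\delta^2\le\Pi_1\Pi_2$. The other pairs are symmetric. So on $H_i$ the two products $\Pi_j(\tau)$, $\Pi_k(\tau)$ have a common value $V$, and $\delta(\tau)^2\le\Pi_i(\tau)V$. Define
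\[ x_i=\E(\Pi_i(\tau)1_{H_i}),\qquad d_i=\E(\delta(\tau)1_{H_i}),\qquad v_i=\E(V1_{H_i}). \]
Then $0\le d_i\le x_i$, and optional stopping gives
\begin{equation}\label{stop}
\Delta_i=x_i-d_i,\qquad \delta=d_1+d_2+d_3,\qquad \Pi_i=x_i+v_j+v_k.
\end{equation}
Finally $d_i^2\le x_iv_i$ by the Cauchy--Schwarz inequality, which yields \eqref{K}.
\end{proof}

For any point of $\K$, write $T=\sum x_i$ and $\delta=\sum d_i$, in agreement with the earlier notation. Adding the inequalities \eqref{K} and using $\sum d_i^2/x_i\ge\delta^2/T$, we get
\begin{equation}\label{ellipse}
T+2\delta^2/T\le\Pi .
\end{equation}
In particular, every network satisfies
\begin{equation}\label{simple}
\Delta_i\le\Pi_i,\qquad T\le\Pi,\qquad \delta\le\Pi/\sqrt8 .
\end{equation}
The first of these is of Thompson's type, and the second is an analogue of the Lebowitz inequality for ferromagnets \cite{Lebowitz}. We can rewrite \eqref{ellipse} as $(T-\Pi/2)^2+2\delta^2\le\Pi^2/4$. By the Cauchy--Schwarz inequality it follows that for $a,b\ge0$,
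\begin{equation}\label{linear}
aT+b\delta\le\frac{\Pi}{2}\left(a+\sqrt{a^2+b^2/2}\right).
\end{equation}

\subsection{Two extremal networks}

In both constructions, any probability that is left over at a node goes to a private founder of that node.

\emph{The pair network.} Let all $\theta_{ij}\le1/9$. Take one founder for each of the six pairs $\{i,j\}$, and let each of $i$ and $j$ choose it with probability $\sqrt{\theta_{ij}}$. This network has the prescribed $\theta_{ij}$, and
\begin{equation}\label{pair}
\gamma=\delta=0,\qquad \Delta_i=\Pi_i .
\end{equation}

\emph{The hub network.} Let $0<\theta\le1/9$. Take $u_i\ge0$ and $t_i\in[2\sqrt\theta,1]$ for $i=1,2,3$, such that
\[ \sigma_i:=1-u_i-u_jt_j^2-u_kt_k^2\ge0 . \]
There are founders $h,g_1,g_2,g_3$ and intermediate nodes $h_1,h_2,h_3$. For $i=1,2,3$ the choices have the following probabilities:
\[
\begin{array}{c|c|c|c|c}
1\to h_i & 1\to g_i & i+1\to h_i & i+1\to g_i & h_i\to h\\ \hline
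\rule{0pt}{2.6ex}\sqrt\theta\,u_it_i & \sqrt\theta\,\sigma_i & \sqrt\theta/t_i & \sqrt\theta & t_i
\end{array}
\]
The total is at most $3\sqrt\theta\le1$ at node 1, and at most $1/2+1/3$ at node $i+1$.

Nodes $2,3,4$ reach $h$ independently with probability $\sqrt\theta$, and two of them can be identical in no other way. Also $\theta_{1,i+1}=\theta(u_i+\sigma_i+u_jt_j^2+u_kt_k^2)=\theta$. So there is a common coefficient $\theta$. Given that nodes $i+1$ and $j+1$ reach $h$, node 1 does so with probability $\sqrt\theta(u_it_i+u_jt_j+u_kt_k^2)$. Given that all of $2,3,4$ reach $h$, this probability is $\sqrt\theta\sum u_it_i$. Finally, nodes 1 and $i+1$ end in a common founder other than $h$ with probability $\theta(u_i(1-t_i)+\sigma_i)$, independently of the other two lineages. Hence
\begin{equation}\label{hub}
\begin{gathered}
\gamma=\theta^{3/2}\Big(1+\sum_iu_i(2t_i+t_i^2)\Big),\qquad \delta=\theta^2\sum_iu_it_i,\\
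\Delta_i=\theta^2\big(u_i(1-t_i)+\sigma_i\big).
\end{gathered}
\end{equation}
The \emph{balanced} hub network has $u_i=1/2$ and $t_i=1/\sqrt2$, so that $\sigma_i=0$ and
\begin{equation}\label{bal}
\gamma=\Big(\frac74+\frac3{\sqrt2}\Big)\theta^{3/2},\qquad \delta=\frac{3}{\sqrt8}\theta^2,\qquad T=\frac32\theta^2 .
\end{equation}

\subsection{Conclusions}
\begin{itemize}
\item With a common coefficient $\theta$, three genes are identical with probability at most $\theta^{3/2}$, and four genes with probability at most $3\theta^2/\sqrt8$. The latter value is attained for $\theta\le1/9$.
\item In the Dirichlet model these probabilities are of order $\theta^2$ and $\theta^3$. That model is therefore far from extremal.
\end{itemize}

\section{A single locus}

In this section $\Gamma$ is a single genotype, and we write $c_{AB}$ or $c_{AA}$ for $c_y$.

\subsection{Heterozygotes}

Let $A\ne B$ have frequencies $p,r>0$, and assume $F<1$. Put $w=p+r-4pr$. Since $p+r\ge(p+r)^2\ge4pr$, we have $w\ge0$.

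Both $s$ and $y$ can be $AB$ only if $1\not\sim2$ and $3\not\sim4$. Let $k_m$ be the probability that this holds and that exactly $m$ of the pairs $13,14,23,24$ are identical. Then
\[ P(\Gamma_s=\Gamma_y=1)=4p^2r^2k_0+pr(p+r)k_1+2prk_2 . \]
We have $k_2=\Delta_2+\Delta_3$, and $k_0+k_1+k_2=1-F-F'+\Delta_1+\delta$ by inclusion and exclusion. A block of exactly three genes occurs with probability $\gamma-4\delta$ and contains two of the four pairs. Counting pairs therefore gives $4\varphi=k_1+2k_2+2(\gamma-4\delta)+4\delta$. We eliminate the $k_m$ and divide by $P(\Gamma_s=1)=2pr(1-F)$, to obtain
\begin{equation}\label{cAB}
c_{AB}=\frac{2pr(1-F-F'+T)+w(2\varphi-\gamma+2\delta)+(1-p-r)(\Delta_2+\Delta_3)}{1-F}.
\end{equation}

\begin{thm}\label{het}
In every network with $F<1$,
\[ c_{AB}\le M_{AB}(p,r):=2pr(1-F')+\frac{2\varphi w+(1-p-r+2pr)(\Pi_2+\Pi_3)}{1-F}. \]
If all $\theta_{ij}\le1/9$, then a single network attains this bound for all $p$ and $r$.
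\end{thm}

\begin{proof}
In \eqref{cAB}, use $\gamma\ge4\delta$ together with $\Delta_i\le\Pi_i$ and $T\le FF'+\Pi_2+\Pi_3$ from \eqref{simple}. By \eqref{pair}, the pair network gives equality throughout.
\end{proof}

The values \eqref{pair} express the rule for the third and fourth moments of a normal distribution. So the normal approximation for allele frequencies (see e.g.\ \cite{WH}) gives precisely the worst case for heterozygotes.

\subsection{Homozygotes}

Let $A$ have frequency $p\in(0,1)$, and put $q=1-p$. Write the indicator that gene $i$ is $A$ as $p+\xi_i$. Given the partition, the $\xi_i$ are equal within blocks and independent between blocks. Their first four moments are $0$, $pq$, $pq(q-p)$ and $p^2q^2+pq(q-p)^2$. We expand $\E\prod_i(p+\xi_i)$ and divide by $P(\Gamma_s=1)=p(p+qF)$. This gives
\begin{equation}\label{cAA}
c_{AA}=\frac{p^3+p^2q\sum_{i<j}\theta_{ij}+pq(q-p)\gamma+q\big(pqT+(q-p)^2\delta\big)}{p+qF}.
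\end{equation}
Define
\[ e=\max(q-p,0),\qquad R=\sqrt{p^2q^2+e^4/2},\qquad K=\max_{(x,d)\in\K}\Big(pq\sum_ix_i+e^2\sum_id_i\Big). \]
By \eqref{linear}, $K\le\Pi(pq+R)/2$. Equality holds if the three $\Pi_i$ are equal. Indeed, the pair $(T,\delta)$ that is extremal in \eqref{linear} satisfies $0\le\delta\le T$, and then $x_i=T/3$, $d_i=\delta/3$ is a point of $\K$.

\begin{thm}\label{hom}
In every network,
\[ c_{AA}\le M_{AA}(p):=\frac{p^3+p^2q\sum_{i<j}\theta_{ij}+pqe\sum_{i<j<k}\sqrt{\theta_{ij}\theta_{ik}\theta_{jk}}+qK}{p+qF}. \]
For a common coefficient $\theta$ this reads
\begin{equation}\label{MAA}
M_{AA}(p)=\frac{p^3+6\theta p^2q+4\theta^{3/2}pqe+\frac32\theta^2q(pq+R)}{p+q\theta}.
\end{equation}
Let $0<\theta\le1/9$. If $p\ge1/2$, then \eqref{MAA} is attained. If $p<1/2$, then the balanced hub network has
\[ c_{AA}\ge\Big(1-\frac1{70}-\frac\theta2\Big)M_{AA}(p). \]
As $p\to0$, both $M_{AA}(p)$ and the match probability of this network tend to $3\theta/\sqrt8$.
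\end{thm}

\begin{proof}
If $p>1/2$, then $\gamma\ge4\delta$ implies
\[ pq(q-p)\gamma+q(q-p)^2\delta\le q(p-q)(p-q-4p)\delta\le0 . \]
So for every $p$, replacing $q-p$ by $e$ does not decrease \eqref{cAA}. Lemma \ref{three} and Theorem \ref{four} now give the upper bound. For $p\ge1/2$ we have $e=0$, and the pair network attains it.

Let $p<1/2$, and let $W$ be the numerator of \eqref{MAA}. By \eqref{bal}, the numerator of \eqref{cAA} for the balanced hub network falls short of $W$ by
\begin{equation}\label{gap}
\Big(\frac94-\frac3{\sqrt2}\Big)\theta^{3/2}pqe+\frac32\theta^2q\Big(R-\frac{e^2}{\sqrt2}\Big).
\end{equation}
The inequality between the arithmetic and geometric means gives
\[ W\ge6\theta p^2q+4\theta^{3/2}pqe+\frac3{\sqrt8}\theta^2qe^2\ge\Big(4+2\sqrt{18/\sqrt8}\Big)\theta^{3/2}pqe\ge9.04\,\theta^{3/2}pqe . \]
Since $9/4-3/\sqrt2<0.129$, the first term of \eqref{gap} is at most $W/70$. Next, $R+e^2/\sqrt2\ge pq+e^2/2=(p^2+q^2)/2$, so that
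\[ R-\frac{e^2}{\sqrt2}=\frac{p^2q^2}{R+e^2/\sqrt2}\le2p^2 . \]
The second term of \eqref{gap} is therefore at most $3\theta^2p^2q\le\theta W/2$. The limits follow by letting $p\to0$ in \eqref{MAA} and \eqref{gap}.
\end{proof}

If $F=F'=0$, the bounds of Theorems \ref{het} and \ref{hom} are equalities. To see this, note that $H_1$ is then impossible and $\Pi_1=0$. So all $v_i$ in \eqref{stop} vanish, and \eqref{pair} holds. Moreover every product $\theta_{ij}\theta_{ik}\theta_{jk}$ is zero, and \eqref{K} forces $d=0$, so that $K=pq\Pi$. Thus the classical formulas for non-inbred siblings, cousins and other relatives are special cases.

\subsection{Comparison with the $\theta$-correction}

Suppose that there is a common coefficient $\theta$, with $0<\theta\le1/9$. Theorem \ref{het} then becomes
\[ M_{AB}=\frac{2(\theta+(1-\theta)p)(\theta+(1-\theta)r)-4\theta(2-\theta)pr}{1-\theta}\le\frac{(1+\theta)(1+2\theta)}{1-\theta}\,B_{AB}, \]
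and the factor on the right is approached as $p,r\to0$. For homozygotes, Theorem \ref{hom} gives
\[ \lim_{p\to0}\frac{\sup c_{AA}}{B_{AA}}=\frac{(1+\theta)(1+2\theta)}{4\sqrt2\,\theta}, \]
where the supremum is over all networks with common coefficient $\theta$.

One might try to repair \eqref{BN} by inserting a larger value $\theta'$. To cover all pedigrees and all $p$, this requires $6\theta'^2\ge3\theta/\sqrt8$, and hence $\theta'>0.42\sqrt\theta$.

\subsection{Conclusions}
For a common coefficient $\theta\le1/9$ we have found the following.
\begin{itemize}
\item For heterozygotes, no pedigree exceeds the $\theta$-correction by more than a factor of about $1+4\theta$.
\item For rare homozygotes the $\theta$-correction can be too small by a factor of order $1/\theta$. This error is to the disadvantage of the suspect, and no fixed multiple of $\theta$ removes it for all $\theta$.
\item Formula \eqref{MAA} is safe for every pedigree. For $\theta\le0.03$ it cannot be lowered by more than $3\%$.
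\end{itemize}

\section{Several loci}

Now let $\Gamma$ consist of genotypes at $L$ loci. We write $c^{(l)}$ for the match probability at locus $l$, and $M^{(l)}$ for its bound from Section 4.

\subsection{Unlinked loci}

If the loci are unlinked, their coins are independent. Since the pedigree is fixed, we then have
\begin{equation}\label{prod}
c_y=\prod_{l=1}^Lc^{(l)}\le\prod_{l=1}^LM^{(l)} .
\end{equation}
Suppose that all $\theta_{ij}\le1/9$, and that every locus is heterozygous or homozygous with $p\ge1/2$. Then the pair network attains \eqref{prod}.

\subsection{The worst case for a profile}

For other profiles the loci compete, because one pedigree has to serve for all of them. Heterozygotes favour large $\Delta_2$ and $\Delta_3$, while rare homozygotes favour a large $\delta$. For small $\theta$, Theorem \ref{four} describes this competition completely. Let $\K_1=\K(1,1,1)$, and for $z=(x,d)\in\K_1$ put
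\[ m_l(z)=\begin{cases}2pr+2\theta(p+r)+\theta^2(x_2-d_2+x_3-d_3)&\text{if locus $l$ is $AB$,}\\[1mm]
p^2+\theta^2(d_1+d_2+d_3)/(p+\theta)&\text{if locus $l$ is $AA$,}\end{cases} \]
where $p$ and $r$ are the frequencies at that locus.

\begin{thm}\label{profile}
Let $c^*$ be the supremum of $\prod_lc^{(l)}$ over all networks with common coefficient $\theta\in(0,1/9]$. There is an absolute constant $\lambda$ such that, for all profiles on $L$ unlinked loci and all allele frequencies,
\[ \left|\frac{c^*}{\max_{z\in\K_1}\prod_lm_l(z)}-1\right|\le\lambda^L\theta^{1/6}. \]
\end{thm}

\begin{proof}
All implied constants below are absolute. Let $n_l=(p+\theta)(r+\theta)$ at a heterozygous locus and $n_l=p^2+\theta^2/(p+\theta)$ at a homozygous one. On $\K_1$ we have $0\le m_l\le2n_l$. At the point $x_i=1/2$, $d_i=1/\sqrt8$ we have $m_l\ge n_l/4$. Hence
\begin{equation}\label{scale}
\max_{\K_1}\prod_lm_l\ge4^{-L}\prod_ln_l .
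\end{equation}

Consider a network with common coefficient $\theta$, and let $z\in\K_1$ be its point from Theorem \ref{four}, divided by $\theta^2$. We claim that
\begin{equation}\label{approx}
c^{(l)}=m_l(z)+O(\theta^{1/6}n_l).
\end{equation}
Recall that $\gamma\le4\theta^{3/2}$ and $\delta\le T\le3\theta^2$. At a heterozygous locus, \eqref{cAB} gives
\[ (1-\theta)c^{(l)}=m_l(z)+O\big(\theta pr+\theta^{3/2}(p+r)\big)=m_l(z)+O(\sqrt\theta\,n_l). \]
At a homozygous locus, \eqref{cAA} gives
\[ (p+q\theta)c^{(l)}=(p+\theta)m_l(z)+O(\theta p^2+\theta^{3/2}p). \]
Since $(p+q\theta)/(p+\theta)\in[1-\theta,1]$, we get $c^{(l)}=m_l(z)+O(\theta n_l+\theta p+\theta^{3/2})$. Distinguishing the cases $p\ge\theta^{2/3}$ and $p<\theta^{2/3}$ shows that $n_l\ge\theta^{4/3}/2$. Together with $n_l\ge p^2$ this yields $\theta^{3/2}\le2\theta^{1/6}n_l$ and $\theta p\le\sqrt2\,\theta^{1/3}n_l$. This proves \eqref{approx}.

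Conversely, let $z=(x,d)$ be any point of $\K_1$. Take the hub network with
\[ u_i=\frac{x_i}{1+8\theta},\qquad t_i=\max\Big(\frac{d_i}{x_i},2\sqrt\theta\Big). \]
Since $x_jt_j^2\le d_j^2/x_j+4\theta$, we have $\sigma_i\ge0$ by \eqref{K}. By \eqref{hub},
\[ \frac{\delta}{\theta^2}\ge\frac{d_1+d_2+d_3}{1+8\theta},\qquad \frac{\Delta_i}{\theta^2}\ge\frac{x_i-d_i-2\sqrt\theta}{1+8\theta}. \]
Applying \eqref{approx} to this network and its own point of $\K_1$, we find $c^{(l)}\ge m_l(z)-O(\theta^{1/6}n_l)$ for all $l$.

The ratios $c^{(l)}/n_l$ and $m_l/n_l$ are nonnegative and bounded by an absolute constant $\lambda_0\ge1$. Changing one factor at a time, the two estimates give
\[ \Big|c^*-\max_{\K_1}\prod_lm_l\Big|=O\Big(L\lambda_0^L\theta^{1/6}\prod_ln_l\Big). \]
The theorem now follows from \eqref{scale}.
\end{proof}

The error term decreases slowly. For numerical work one should use \eqref{prod} as an upper bound and the two networks of Section 3 as lower bounds.

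\subsection{Linked loci}

For linked loci the equality in \eqref{prod} is no longer available. We assume that there is no interference. That is, in each meiosis the coins at loci $1,\dots,L$ form a Markov chain, which switches between loci $l$ and $l+1$ with probability $\rho_l\in(0,1/2]$. Different meioses are independent. Put $\rho_0=\rho_L=1/2$ and
\[ \nu_l=\frac{\rho_l}{1-\rho_l},\qquad a_l=\frac2{\nu_{l-1}+\nu_l}\ge1,\qquad b_l=\frac2{\nu_{l-1}^{-1}+\nu_l^{-1}}\le1 . \]

Let $\omega_l$ be the vector of all coins at locus $l$. As in \cite{Donnelly}, the $\omega_l$ form a stationary walk on a discrete cube. Its transition operators are $\mathcal T_{\eta_l}$ with $\eta_l=1-2\rho_l$, where $\mathcal T_\eta$ flips each coordinate independently with probability $(1-\eta)/2$. Write $\|f\|_a=(\E f^a)^{1/a}$ for the uniform measure on the cube. We use the hypercontractive inequality of Bonami \cite{Bonami} and its reverse form, due to Borell \cite{Borell}. They imply that for every positive $f$ and $0<\eta<1$, in every dimension,
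\begin{equation}\label{hyper}
\|\mathcal T_\eta f\|_{1+1/\eta}\le\|f\|_{1+\eta},\qquad \|\mathcal T_\eta f\|_{1-1/\eta}\ge\|f\|_{1-\eta}.
\end{equation}
For $\eta=0$ the function $\mathcal T_0f=\E f$ is constant, and \eqref{hyper} holds with exponents $\pm\infty$ on the left. Iterating such inequalities along a chain is a known device, cf.\ \cite{GRS}.

\begin{thm}\label{link}
Assume no interference and $F<1$. In every pedigree, $c_y\le\prod_l\widetilde M^{(l)}$, where, with $a=a_l$ and $b=b_l$,
\[ \widetilde M^{(l)}=\begin{cases}
\dfrac{2\big[\frac12(1-F)M_{AB}(p^a,r^a)\big]^{1/a}}{(1-F)^{1/b}}&\text{if locus $l$ is $AB$,}\\[4mm]
\dfrac{\big[(F+(1-F)p^a)M_{AA}(p^a)\big]^{1/a}}{(F+(1-F)p^b)^{1/b}}&\text{if locus $l$ is $AA$.}\end{cases} \]
\end{thm}

\begin{proof}
We first show that nonnegative functions $f_l$ on the cube satisfy
\begin{equation}\label{chain}
\prod_l\|f_l\|_{b_l}\le\E\prod_lf_l(\omega_l)\le\prod_l\|f_l\|_{a_l}.
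\end{equation}
By continuity we may take them positive. Put $\Phi_{L+1}=1$ and $\Phi_l=f_l\cdot\mathcal T_{\eta_l}\Phi_{l+1}$. The middle term of \eqref{chain} is then $\|\Phi_1\|_1$. The exponents satisfy
\[ \frac1{1+\eta_{l-1}}=\frac1{a_l}+\frac1{1+1/\eta_l},\qquad \frac1{1-\eta_{l-1}}=\frac1{b_l}+\frac1{1-1/\eta_l}. \]
So H\"older's inequality and its reverse form, followed by \eqref{hyper}, give
\[ \|\Phi_l\|_{1+\eta_{l-1}}\le\|f_l\|_{a_l}\|\Phi_{l+1}\|_{1+\eta_l},\qquad \|\Phi_l\|_{1-\eta_{l-1}}\ge\|f_l\|_{b_l}\|\Phi_{l+1}\|_{1-\eta_l}. \]
Since $\eta_0=0$, iteration proves \eqref{chain}.

Given all coins, the loci are independent. Let $f_l(\omega_l)$ be the conditional probability that both $s$ and $y$ have the required genotype at locus $l$. For $AA$, this is $p$ raised to the number of blocks of the partition. Thus $\E f_l^a$ is the probability that both are $AA$ when the frequency is $p^a$, and Theorem \ref{hom} gives
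\[ \E f_l^a\le p^a(F+(1-F)p^a)M_{AA}(p^a). \]
For $AB$, $f_l$ is a sum over four ordered assignments of alleles. Each term is zero or a product of powers of $p$ and $r$. By convexity, $f_l^a$ is at most $4^{a-1}$ times the same sum with frequencies $p^a$ and $r^a$. As $p^a+r^a\le1$, Theorem \ref{het} gives
\[ \E f_l^a\le4^{a-1}\cdot2p^ar^a(1-F)M_{AB}(p^a,r^a). \]
The right half of \eqref{chain} now bounds $P(\Gamma_s=\Gamma_y=1)$ from above.

Next let $f_l$ be the corresponding conditional probability for $s$ alone. Then $\E f_l^b$ equals $p^b(F+(1-F)p^b)$ for $AA$ and $(2pr)^b(1-F)$ for $AB$. The left half of \eqref{chain} bounds $P(\Gamma_s=1)$ from below. The quotient of the two bounds is $\prod_l\widetilde M^{(l)}$.
\end{proof}

For unlinked loci $a_l=b_l=1$, and we recover \eqref{prod}. If all $\theta_{ij}$ vanish, we recover the ordinary product rule. We do not claim that Theorem \ref{link} is sharp in general.

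\subsection{Conclusions}
\begin{itemize}
\item For unlinked loci the single-locus bounds may be multiplied. For a fully heterozygous profile and $\theta_{ij}\le1/9$, the product is the exact worst case.
\item For a fixed number of unlinked loci and a common coefficient $\theta\to0$, the search over all pedigrees reduces to maximising a log-concave function on a convex set in six dimensions.
\item Linkage without interference can be allowed for by exponents that depend only on the recombination fractions with the neighbouring loci.
\end{itemize}

\section{Posterior probability of guilt}

For each $y\ne s$, let $M_y$ be the bound on $c_y$ from \eqref{prod} or Theorem \ref{link}. Different $y$ may have different coefficients, so close relatives and members of other subpopulations are treated alike.

\subsection{Likelihood ratios}

By \eqref{odds}, the posterior odds are at least $\pi_s/\sum_{y\ne s}\pi_yM_y$. Dividing by the prior odds, we see that for every prior with $0<\pi_s<1$,
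\begin{equation}\label{LR}
\frac{P(\Gamma_C=\Gamma_s=1\mid C=s)}{P(\Gamma_C=\Gamma_s=1\mid C\ne s)}\ge\frac1{\max_{y\ne s}M_y}.
\end{equation}
If all $y$ have the same coefficients with $s$, then \eqref{LR} is as sharp as the bound on $c_y$. Indeed, in Lemma \ref{real} we may give $y$ any number of siblings and let these, with $s$ and $y$, make up the island.

\subsection{Database search}

Suppose that $s$ is the only bearer of $\Gamma$ in a fixed database $\D\subset X$. Let $\pi$ now be the distribution of $C$, still independent of the genes. Given $\Gamma_s=1$, the probability that nobody else in $\D$ matches is at least $1-\sum_{y\in\D\setminus\{s\}}M_y$. For $y\notin\D$, the probability that this happens and that $y$ matches is at most $M_y$. The other members of $\D$ are excluded as culprits. Hence the posterior odds on $C=s$ are at least
\[ \frac{\pi_s\big(1-\sum_{y\in\D\setminus\{s\}}M_y\big)}{\sum_{y\notin\D}\pi_yM_y}. \]

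\subsection{Uncertainty about the coefficients}

Often one only knows that all $\theta_{ij}\le\theta$, and the bounds must then be maximised over this range. For $M_{AB}$ the maximum is at $F'=0$ with the other five coefficients equal to $\theta$. The bound $M_{AA}$ increases in the five coefficients other than $F$, so only a maximisation over $F\in[0,\theta]$ remains.

This last step cannot be skipped by putting $F=\theta$. Let node 1 choose node 3, node 2 choose node 4, and node 3 choose node 4, each with probability $\theta$, with private founders otherwise. Then all $\theta_{ij}\le\theta$, but $F=\delta=\theta^3$. By \eqref{cAA}, $c_{AA}\to1$ as $p\to0$.

\subsection{Conclusions}
\begin{itemize}
\item An expert can report the right hand side of \eqref{LR} without knowing the priors. The only information needed about the pedigree consists of pairwise coefficients.
\item The effect of dependence on the exclusions in a database search can be covered by one factor, which is close to one if the $M_y$ of the other database members have a small sum.
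\item For a rare homozygote, overstating the inbreeding of the suspect is not necessarily conservative.
\end{itemize}

\section{Examples}

\subsection{One locus}

Table \ref{tab} compares \eqref{BN} with our bounds, taking $r=p$ for heterozygotes. The column ``hub'' gives $c_{AA}$ for the balanced hub network. The true worst case for homozygotes lies between the last two columns.

\begin{table}[h]
\caption{Match probabilities for a common coefficient $\theta$, multiplied by $1000$}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
$\theta$ & $p$ & $B_{AB}$ & $M_{AB}$ & $B_{AA}$ & hub & $M_{AA}$\\ \hline
0.01 & 0.2 & 84.0 & 84.2 & 48.2 & 49.7 & 49.8\\
0.01 & 0.1 & 23.1 & 23.2 & 14.9 & 17.4 & 17.5\\
0.01 & 0.05 & 6.87 & 6.95 & 5.36 & 8.76 & 8.86\\
0.01 & 0.01 & 0.769 & 0.792 & 1.16 & 7.38 & 7.44\\ \hline
0.03 & 0.2 & 91.9 & 93.7 & 66.1 & 72.0 & 72.6\\
0.03 & 0.1 & 29.5 & 30.8 & 26.9 & 37.2 & 37.7\\
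0.03 & 0.05 & 11.3 & 12.1 & 13.8 & 28.1 & 28.5\\
0.03 & 0.01 & 2.89 & 3.23 & 6.36 & 28.6 & 28.8\\ \hline
\end{tabular}
\end{table}

\subsection{A prolific ancestor}

The pedigrees of Lemma \ref{real} are artificial, but the failure of \eqref{BN} does not depend on them.

\begin{example}{\rm Let the four parents of $s$ and $y$ be great-grandchildren of one male founder, through four different wives, and otherwise unrelated. Each of the genes $1,\dots,4$ descends from a given gene of this man with probability $1/16$, independently of the others. So there is a common coefficient $\theta=1/128$, with $\gamma_{ijk}=2/16^3$ and $\delta=\Delta_i=\theta^2/2$. For $p=0.01$, formula \eqref{cAA} gives $c_{AA}=0.0031$, whereas $B_{AA}=0.00083$. If the ancestor lies further back, $\theta$ decreases but $\delta=\theta^2/2$ still holds. Hence $c_{AA}\to\theta/2$ as $p\to0$, which is of the same order as the worst case.}
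\end{example}

\subsection{A full profile}

\begin{example}{\rm Take $\theta=0.01$ and fifteen unlinked loci. Twelve are heterozygous with $p=r=0.1$, and three are homozygous with $p=0.2$, $0.1$ and $0.01$. The $\theta$-correction reports a likelihood ratio of $5.3\cdot10^{25}$. By \eqref{prod}, the likelihood ratio exceeds $6.3\cdot10^{24}$ in every pedigree with this common coefficient. In the balanced hub network it is $9.5\cdot10^{24}$. So the worst case over all pedigrees is located within a factor of about $1.5$.

Suppose now that two of the heterozygous loci are linked, with recombination fraction $0.1$. Both then have $a=1.8$ and $b=0.2$, and Theorem \ref{link} replaces each of their factors $0.0232$ by $0.0357$. The guaranteed likelihood ratio decreases by a factor of about $2.4$.}
\end{example}

\begin{thebibliography}{99}
\bibitem{BD} D.J. Balding and P. Donnelly, Inference in forensic identification, \emph{J. Roy. Statist. Soc. A} 158 (1995), 21--53.
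\bibitem{BN} D.J. Balding and R.A. Nichols, DNA profile match probability calculation: how to allow for population stratification, relatedness, database selection and single bands, \emph{Forensic Sci. Int.} 64 (1994), 125--140.
\bibitem{Bonami} A. Bonami, \'Etude des coefficients de Fourier des fonctions de $L^p(G)$, \emph{Ann. Inst. Fourier} 20 (1970), 335--402.
\bibitem{Borell} C. Borell, Positivity improving operators and hypercontractivity, \emph{Math. Z.} 180 (1982), 225--234.
\bibitem{CK} R. Chakraborty and K.K. Kidd, The utility of DNA typing in forensic work, \emph{Science} 254 (1991), 1735--1739.
\bibitem{Cockerham} C.C. Cockerham, Higher order probability functions of identity of alleles by descent, \emph{Genetics} 69 (1971), 235--246.
\bibitem{Donnelly} K.P. Donnelly, The probability that related individuals share some section of genome identical by descent, \emph{Theor. Popul. Biol.} 23 (1983), 34--63.
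\bibitem{Gladkov} N. Gladkov, Percolation inequalities and decision trees, arXiv:2408.08457 (2024).
\bibitem{GCW} J. Graham, J. Curran and B.S. Weir, Conditional genotypic probabilities for microsatellite loci, \emph{Genetics} 155 (2000), 1973--1980.
\bibitem{GM} P.J. Green and J. Mortera, Sensitivity of inferences in forensic genetics to assumptions about founding genes, \emph{Ann. Appl. Stat.} 3 (2009), 731--763.
\bibitem{GRS} F. Guerra, L. Rosen and B. Simon, The $P(\phi)_2$ Euclidean quantum field theory as classical statistical mechanics, \emph{Ann. of Math.} 101 (1975), 111--259.
\bibitem{Karigl} G. Karigl, A recursive algorithm for the calculation of identity coefficients, \emph{Ann. Hum. Genet.} 45 (1981), 299--305.
\bibitem{Lebowitz} J.L. Lebowitz, GHS and other inequalities, \emph{Comm. Math. Phys.} 35 (1974), 87--92.
\bibitem{LH} R.C. Lewontin and D.L. Hartl, Population genetics in forensic DNA typing, \emph{Science} 254 (1991), 1745--1750.
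\bibitem{MEV} P. Mostad, T. Egeland and M.D. Vigeland, Unattainable regions in the space of genetic relationships, \emph{J. Math. Biol.} 93 (2026), article 33.
\bibitem{NRC} National Research Council, \emph{The Evaluation of Forensic DNA Evidence}, National Academy Press, 1996.
\bibitem{SM} K. Slooten and R. Meester, Forensic identification: the Island Problem and its generalisations, arXiv:1201.4647 (2012).
\bibitem{Thompson} E.A. Thompson, A restriction on the space of genetic relationships, \emph{Ann. Hum. Genet.} 40 (1976), 201--204.
\bibitem{Vigeland} M.D. Vigeland, Relatedness coefficients in pedigrees with inbred founders, \emph{J. Math. Biol.} 81 (2020), 185--207.
\bibitem{Weir} B.S. Weir, The effects of inbreeding on forensic calculations, \emph{Annu. Rev. Genet.} 28 (1994), 597--621.
\bibitem{WH} B.S. Weir and W.G. Hill, Estimating $F$-statistics, \emph{Annu. Rev. Genet.} 36 (2002), 721--750.
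\end{thebibliography}

\end{document}
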